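# Instance-Optimal Differentially Private Distributed Optimization in Directed Networks with Individual Privacy Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that minimize a strongly convex sum of smooth costs on $\mathbb R^p$ over a directed graph while an eavesdropper reads every message. Agent $i$ requires $\epsilon_i$-differential privacy. The SD-Push-Pull method of Chen, Huang, He, Dey and Shi converges linearly to a neighborhood of the optimum. Its guaranteed radius grows with the horizon, with a uniform gradient bound, and with $1/\min_i\epsilon_i$. We remove all three dependences and identify the optimal radius. For $\epsilon_1\le\dots\le\epsilon_n\le1$, let $k$ be the least positive integer with $k^2\ge p\sum_{i>k}\epsilon_i^{-2}$. The attainable accuracy is determined by the sum of the $k$ largest local gradient norms *at the optimum*. In sufficiently large networks, one algorithm attains this accuracy at an accelerated linear rate without knowing these norms. Not knowing them adds a logarithm to $p$, and we prove that this is unavoidable. The lower bounds hold for all interactive protocols, around every instance, and for every such list of budgets.

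## I. INTRODUCTION

In distributed optimization, agents minimize the sum of their costs by exchanging messages with their neighbors. On directed graphs, Push-Pull/AB methods [2], [3] do so at a linear rate, but their messages reveal local gradients.

Chen et al. [1] address this by decomposing the gradient state and adding Laplace noise of scale $\theta_i$. Their main theorem gives linear convergence to a neighborhood whose squared radius is proportional to $p\max_i\theta_i^2$. Privacy over $K$ iterations holds if $\theta_i>2\sqrt p\,CK/\epsilon_i$, where $C$ bounds all gradients along the iterates. Apart from factors depending on the network, stepsize and curvature, the radius is therefore
$$pCK/\min_i\epsilon_i. \tag{1}$$
A single very private agent, or a single large gradient, ruins this guarantee for everyone.

Later gradient tracking methods keep the budget finite over an infinite horizon [4]–[6], using narrower notions of adjacency such as a change of one data point or of an affine term. Huang et al. [7] show that a class of noisy tracking methods cannot be both private and exact. The adjacency of [1] lets an entire cost change, which is the setting of local differential privacy. For equal budgets $\epsilon\le1$ and a known bound $C$, private stochastic gradient methods and the lower bounds of [8], [9] give the worst-case radius $C\sqrt p/(\mu\epsilon\sqrt n)$, where $\mu$ is the strong convexity parameter. That special case is not new here.

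The closest work beyond the worst case concerns estimation. Duchi and Ruan [10] develop local minimax theory through hardest one-dimensional alternatives. Data-dependent clipping is nearly instance-optimal for sums and means [11]–[13], and mean estimation with unequal budgets is studied in [14], [15]. In optimization with a trusted curator, adaptive clipping appears in [16] and faster rates under interpolation in [17]. To our knowledge, no earlier result determines the accuracy of distributed optimization in terms of all the budgets and all the optimal gradient norms.

Our contributions are as follows.

1. We give an algorithm that converges at an accelerated linear rate to a radius governed by the largest gradients at the optimum (**Theorem 1**). It needs no gradient bound, and only the sum of the costs must be strongly convex. It requires $n$ to exceed $k$ times the condition number by logarithmic factors.
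2. When a bound $C$ is available, a constant-stepsize variant replaces (1) by $O(Ck/(n\mu))$ for every $n$ (**Theorem 2**). Both algorithms are private for arbitrary differentiable costs (**Theorem 3**).
3. We prove matching lower bounds for all protocols (**Theorem 4** and **Corollary 1**). Under our assumptions, the condition on $n$ is also necessary up to logarithms (**Proposition 1**).

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For a list $u=(u_1,\dots,u_n)$ of vectors or numbers, $S_j(u)$ is the sum of the $j$ largest values of $\|u_i\|$. The letter $c$ denotes positive absolute constants that may change from line to line.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Network Model

We use the connectivity condition of [1].

**Assumption 1.** Some agent, the root, reaches all agents along a spanning tree of the pull graph, and all agents reach it along a spanning tree of the push graph.

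Agents know their neighbors in the two trees, as in tree-based Push-Pull [18]. Let $\Delta$ be the sum of the two depths. In $\Delta$ iterations, the agents can pull a point from the root and push back the sum of their replies, adding them along the way.

### B. Differential Privacy

A *protocol* generates a finite sequence of messages, called the transcript. Each message is drawn from a distribution that depends on its sender's cost and on earlier messages. This covers private memory and independent private random seeds, by conditioning each seed on the messages. As in [1], the output $\hat x$ is determined by the transcript.

**Definition 1.** A protocol is *private* if, for every $i$, replacing $f_i$ by any other differentiable function changes the probability of every set of transcripts by a factor of at most $e^{\epsilon_i}$.

The budgets are public and ordered as $0<\epsilon_1\le\dots\le\epsilon_n\le1$. An agent with a larger budget can use the value $1$. For real $d\ge1$, define
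$$k(d)=\min\Big\{j\in\{1,\dots,n\}:\ d\sum_{i>j}\epsilon_i^{-2}\le j^2\Big\},\qquad k=k(p). \tag{2}$$

### C. Problem Formulation

The agents minimize $F=\frac1n\sum_if_i$ over $\mathbb R^p$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and $F$ is $\mu$-strongly convex. The minimizer $x^\star$ lies in a known ball $\mathcal X$ with center $x_0$ and radius $R$.

Put $\kappa=L/\mu$ and $g=(\nabla f_i(x^\star))_{i\le n}$. Fix a tolerance $0<\delta\le\mu R/2$, and set
$$m=\lceil\log_2(LR/\delta)\rceil,\qquad H=2m+\lceil\log_2n\rceil.$$
Our accuracy bound is $\Gamma(g)$, where
$$\Gamma(u)=\delta+\frac{S_{k(p+\ell(u))}(u)}{n},\qquad 
\ell(u)=\min\Big\{m,\Big\lceil\log_2\max\Big(1,\frac{S_k(u)}{n\delta}\Big)\Big\rceil\Big\}. \tag{3}$$
When $\ell(g)=O(p)$, this is of order $\delta+S_k(g)/n$.

## III. PRIVATE GRADIENT TRACKING VIA ANCHOR DECOMPOSITION

Given a public anchor $a$, we decompose each local gradient as
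$$\nabla f_i(y)=\nabla f_i(a)+\big(\nabla f_i(y)-\nabla f_i(a)\big).$$
The first part has unknown size. It is reported once per stage, at a privately selected scale. The second part has the public bound $L\|y-a\|$, so its noise can shrink with $\|y-a\|$.

We use two randomizers, the second a variant of one in [8]. For $\epsilon\le1$ and $t\in[-1,1]$, let $\mathsf B_\epsilon(t)\in\{\pm3/\epsilon\}$ have mean $t$. Changing $t$ changes either probability by a factor of at most $(1+\epsilon/3)/(1-\epsilon/3)\le e^\epsilon$. For $\|u\|\le1$, draw $\psi\sim\mathcal N(0,I_p)$ and put
$$\mathsf Q_\epsilon(u)=\sqrt{\pi/2}\;\psi\;\mathsf B_\epsilon\big(\|u\|\operatorname{sgn}\langle\psi,u\rangle\big).$$
Other inputs are first projected onto the unit ball. Since $\mathbb E[\psi\operatorname{sgn}\langle\psi,u\rangle]=\sqrt{2/\pi}\,u/\|u\|$ for $u\ne0$,
$$\mathbb E\,\mathsf Q_\epsilon(u)=u,\qquad \mathbb E\|\mathsf Q_\epsilon(u)\|^2\le15p/\epsilon^2\qquad(\|u\|\le1). \tag{4}$$

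The root runs the following accelerated iteration from $q_0=v_0$. Here $\beta_t=t/(6L)$, $A_t=\sum_{l\le t}\beta_l$, and $\hat g_t$ is a gradient estimate at the *query point* $y_t$:
$$y_t=\frac{A_{t-1}q_{t-1}+\beta_tv_{t-1}}{A_t},\qquad v_t=v_{t-1}-\beta_t\hat g_t,\qquad q_t=\frac{A_{t-1}q_{t-1}+\beta_tv_t}{A_t}. \tag{5}$$
The remaining parameters are
$$J=\lceil\log_2\kappa\rceil+2,\qquad \lambda_j=2^{j-2}\mu,\qquad T_j=\big\lceil700\sqrt{L/\lambda_j}\,\big\rceil,\qquad w_j=\frac1{mJT_j},$$
$$\omega_s=\frac{(m-s+1)^{-3/2}}{18},\qquad \tau_j=\frac{2^jn\delta}{k},\qquad k_j=k(p+j).$$

---

**Algorithm 1**

**Step 1.** Each agent draws an independent coin for every future query. A coin for level $j$ of any stage succeeds with probability $w_j$. If some agent has more than $H$ successes, stop and set every $x_s=x_0$.

**Step 2.** At stage $s=1,\dots,m$, let $a$ be the projection of $x_{s-1}$ onto $\mathcal X$. Write $u_i=\nabla f_i(a)$ and $\omega=\omega_s$.

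1. *Scale.* For $j=1,\dots,m$, each agent $i>k_j$ pushes $\mathsf B_{\omega\epsilon_i}(\mathbf 1\{\tau_{j-1}<\|u_i\|\le\tau_j\})$. Call the sum $\hat N_j$. Let $\tau$ be the largest $\tau_j$ with $\hat N_j\ge7k_j/\omega$, or $\tau_0$ if there is none.

2. *Anchor gradient.* Each agent $i>k$ pushes $\tau\mathsf Q_{\omega\epsilon_i}(u_i\mathbf 1\{\|u_i\|\le\tau\}/\tau)$. The root divides the sum by $n$ and projects it onto the ball of radius $2LR$ about $0$, obtaining $G$.

3. *Tracking.* Put $b_0=a$ and
$$\Phi_1(x)=\langle G,x\rangle+\frac1n\sum_{i>k}\big(f_i(x)-\langle u_i,x\rangle\big).$$
At level $j=1,\dots,J$, apply $T_j$ steps of (5) to $\Phi_j$ from $b_{j-1}$. Set $b_j=q_{T_j}$ and $\Phi_{j+1}=\Phi_j+\frac{\lambda_j}2\|\cdot-b_j\|^2$.

   At a query point $y\ne a$, each agent $i>k$ whose coin succeeds pushes
$$\frac{L\|y-a\|}{w_j}\,\mathsf Q_{\epsilon_i/(2H)}\Big(\frac{\nabla f_i(y)-u_i}{L\|y-a\|}\Big).$$
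All other replies are zero. The gradient estimate is $G+\sum_{l<j}\lambda_l(y-b_l)$ plus $1/n$ times the sum of the replies.

4. All agents pull $x_s=b_J$.

---

**Remark 1.** Several components are borrowed. The decomposition is that of SVRG [19], and noise proportional to a displacement is used in [20]. Selecting the highest significantly occupied dyadic range is close to [13]. Iteration (5) is accelerated stochastic approximation [21], and the growing regularization comes from [22], [23].

## IV. CONVERGENCE ANALYSIS

We bound the error of $G$ and then show that each stage contracts the optimization error. Throughout the analysis of Algorithm 1 we impose Assumptions 1 and 2 and
$$\kappa kH^3\le c_0n, \tag{6}$$
where $c_0\le1/40$ is a sufficiently small absolute constant.

### A. Preliminary Analysis

The function $k(d)$ is nondecreasing. The definitions give, for $t\ge1$ and $j'\ge j$,
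$$k(td)\le\lceil\sqrt t\,\rceil\,k(d),\qquad S_{j'}(u)\le(j'/j)S_j(u). \tag{7}$$

An agent's coin probabilities sum to $1$, so it has more than $H$ successes with probability at most $1/(H+1)!\le2^{-H}$. Step 1 therefore stops with probability at most $4^{-m}$. This adds at most $2^{-m}LR\le\delta$ to $\|\nabla F(x_s)\|_{L^2}$. We may thus analyze the run without the stopping rule, in which each coin is independent of everything preceding its use.

Within a stage, put $r=\|a-x^\star\|$ and $\xi=G-\nabla F(a)$. Then
$$\|\nabla\Phi_1(x)-\nabla F(x)\|\le\|\xi\|+(kL/n)\|x-a\|. \tag{8}$$
The function $\Phi_1$ is $L$-smooth and strongly convex with parameter $\mu-kL/n\ge\mu/2$. Let $e_0$ be the distance from $a$ to its minimizer. Applying (8) at $x^\star$ gives
$$e_0\le r+(2/\mu)\|\nabla\Phi_1(x^\star)\|\le2r+2\|\xi\|/\mu. \tag{9}$$

### B. Supporting Lemmas

**Lemma 1.** Conditionally on the preceding stages,
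$$\|\xi\|_{L^2}\le c\,\Gamma(g)/\omega+\mu r/100.$$

*Proof.* We first prove
$$\|\xi\|_{L^2}\le c\,\Gamma(u)/\omega. \tag{10}$$
Since $\|\nabla F(a)\|\le2LR$, the projection defining $G$ cannot increase the error, and $\|\xi\|\le4LR$. This proves (10) if $S_k(u)>2^mn\delta$, because $2^m\delta\ge LR$. We may therefore assume $S_k(u)\le2^{\ell(u)}n\delta$.

Let $N_j$ count all agents with $\|u_i\|\in(\tau_{j-1},\tau_j]$, and let $\zeta_j=\hat N_j-\mathbb E\hat N_j$. Then $N_j-k_j\le\mathbb E\hat N_j\le N_j$. By (2) and Hoeffding's inequality,
$$\|\zeta_j\|_{L^2}\le3k_j/\omega,\qquad P(\zeta_j\ge6k_j/\omega)\le e^{-2(p+j)}.$$

*Noise.* If $N_j\ge k$, then $k\tau_j\le2S_k(u)$. If $N_j<k$, then $\tau_j$ is selected with probability at most $e^{-2j}$. Hence
$$\mathbb E(k\tau)^2\le4S_k(u)^2+n^2\delta^2\sum_{j\ge0}4^je^{-2j}\le4S_k(u)^2+3n^2\delta^2.$$
Given $\tau$, the sum of the anchor reports has variance at most $15(k\tau)^2/\omega^2$, by (2) and (4). Its noise thus has $L^2$ norm at most $cn\Gamma(u)/\omega$.

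*Omitted gradients.* The agents $i\le k$ contribute at most $S_k(u)$. Put $k'=k(p+\ell(u))$, and let $t$ be the $k'$-th largest value of $\|u_i\|$. Then $t\le S_k(u)/k\le\tau_{\ell(u)}$. Vectors of norm greater than $t$ contribute at most $S_{k'}(u)$.

Every other omitted vector lies in a range $j$ with $\tau\le\tau_{j-1}<t$. Such a range has $j\le\ell(u)$ and failed the scale test, so $N_j\le8k'/\omega+|\zeta_j|$. These vectors contribute at most
$$\sum_{j\ge1:\ \tau_{j-1}<t}\tau_j\big(8k'/\omega+|\zeta_j|\big).$$
The $L^2$ norm of this sum is at most $4t\cdot11k'/\omega\le44S_{k'}(u)/\omega$. This proves (10).

*Passing from $u$ to $g$.* Smoothness gives $S_j(u)\le S_j(g)+jLr$ for all $j$. We use (7) in two cases.

- If $kLr\le S_k(g)$, then $\ell(u)\le\ell(g)+1$, so $S_{k'}(g)\le2S_{k(p+\ell(g))}(g)$.
- Otherwise, $S_{k'}(g)\le(k'/k)S_k(g)\le k'Lr$.

Since $k'\le k(p+m)\le3\sqrt m\,k$, both cases give
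$$\Gamma(u)\le2\Gamma(g)+6\sqrt m\,kLr/n.$$
The claim follows from (10), (6) and $1/\omega\le18m^{3/2}$. ∎

The next estimate is standard [21]. We prove the form that we need.

**Lemma 2.** Let $\Psi$ be $\lambda$-strongly convex and $3L$-smooth, with minimizer $q^\star$. Both $\Psi$ and $q_0$ may depend on earlier randomness. Suppose that each $\hat g_t$ is conditionally unbiased and that $\|\hat g_t-\nabla\Psi(y_t)\|_{L^2}\le\sigma$. Put $D=\|q_0-q^\star\|_{L^2}+T^{3/2}\sigma/(3L)$. Then
$$\max_{t\le T}\|y_t-q^\star\|_{L^2}\le D,\qquad \|q_T-q^\star\|_{L^2}\le\sqrt{12L/\lambda}\;D/T.$$

*Proof.* Write $\nabla_t=\nabla\Psi(y_t)$. Let $\mathbb E_t$ denote expectation given the past, and let $\sigma_t^2$ be the conditional variance of $\hat g_t$. We have $q_t=y_t-(\beta_t^2/A_t)\hat g_t$ and $\beta_t^2/A_t\le1/(3L)$. Smoothness and expansion of the square give
$$A_t\mathbb E_t\Psi(q_t)\le A_t\Psi(y_t)+\tfrac12\beta_t^2(\sigma_t^2-\|\nabla_t\|^2),$$
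$$\tfrac12\mathbb E_t\|v_t-q^\star\|^2=\tfrac12\|v_{t-1}-q^\star\|^2-\beta_t\langle\nabla_t,v_{t-1}-q^\star\rangle+\tfrac12\beta_t^2(\sigma_t^2+\|\nabla_t\|^2).$$
Convexity gives
$$A_t\Psi(y_t)\le A_{t-1}\Psi(q_{t-1})+\beta_t\Psi(q^\star)+\beta_t\langle\nabla_t,v_{t-1}-q^\star\rangle.$$
Let $V_t=A_t(\Psi(q_t)-\Psi(q^\star))+\frac12\|v_t-q^\star\|^2$. Adding the three relations yields $\mathbb EV_t\le\mathbb EV_{t-1}+\beta_t^2\sigma^2$, so $\mathbb EV_t\le D^2/2$ for $t\le T$.

The first claim follows because $y_t$ is a deterministic convex combination of $v_0,\dots,v_{t-1}$. The second follows from strong convexity and $A_T\ge T^2/(12L)$. ∎

### C. Main Results

The following lemma controls the tracking part of a stage.

**Lemma 3.** Conditionally on $a$ and $G$,
$$\|\nabla\Phi_1(b_J)\|_{L^2}\le\mu e_0/20,\qquad\|b_J-a\|_{L^2}\le2e_0.$$

*Proof.* See the Appendix. ∎

**Theorem 1.** There are absolute constants $c_0,c_1>0$ such that, under Assumptions 1 and 2 and condition (6), Algorithm 1 satisfies
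$$\mu\|x_s-x^\star\|_{L^2}\le\|\nabla F(x_s)\|_{L^2}\le4^{-s}\mu R+c_1(m-s+1)^{3/2}\,\Gamma(g)$$
for $s=1,\dots,m$. In particular, after $O(\Delta\sqrt\kappa\log(LR/\delta))$ iterations, all agents hold the same point $x_m$, and
$$\mu\|x_m-x^\star\|_{L^2}\le\|\nabla F(x_m)\|_{L^2}\le(c_1+1)\Big(\delta+\frac{S_{k(p+\ell(g))}(g)}n\Big). \tag{11}$$
Each agent evaluates at most $m+H$ gradients.

*Proof.* Given $a$ and $G$, Lemma 3 together with (8) and (9) gives
$$\|\nabla F(x_s)\|_{L^2}\le\|\xi\|+\mu e_0/10\le\mu r/5+\tfrac65\|\xi\|.$$
Applying Lemma 1 and then removing the conditioning, we obtain
$$\|\nabla F(x_s)\|_{L^2}\le\tfrac\mu4\|r\|_{L^2}+c(m-s+1)^{3/2}\Gamma(g).$$
In the first stage $r\le R$. Afterwards $\mu r\le\mu\|x_{s-1}-x^\star\|\le\|\nabla F(x_{s-1})\|$. Unroll the recursion, using
$$m-j+1\le(m-s+1)(s-j+1)\quad(j\le s),\qquad\sum_{l\ge0}4^{-l}(l+1)^{3/2}<\infty.$$
The stopping rule adds at most $\delta\le\Gamma(g)$, which proves the first claim. Then (11) follows from $4^{-m}\mu R\le\delta$.

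A stage takes $O(\Delta\sum_jT_j)=O(\Delta\sqrt\kappa)$ iterations. An agent evaluates gradients only at the anchors and at its successful coins. ∎

If a gradient bound is known, condition (6) can be dropped. Suppose that $\|\nabla f_i\|\le C$ on $\mathcal X$ for all $i$. Fix $T$, and put $\varrho=1-1/(2\kappa)$ and $\pi_t=(1-\varrho)\varrho^{T-t}$.

---

**Algorithm 2.** At step $t=1,\dots,T$, each agent $i>k$ reports independently with probability $\pi_t$. If this is its $l$-th report, it pushes $(C/\pi_t)\mathsf Q_{2^{-l}\epsilon_i}(\nabla f_i(x_{t-1})/C)$. The root subtracts $1/(nL)$ times the sum from $x_{t-1}$ and projects onto $\mathcal X$, obtaining $x_t$.

---

**Theorem 2.** Under Assumptions 1 and 2 and this gradient bound, for every $n$ and $T$,
$$\mathbb E\|x_T-x^\star\|^2\le(1-1/\kappa)^TR^2+5000\Big(\frac{Ck}{n\mu}\Big)^2.$$

*Proof.* Put $b=Ck/n$. The gradient estimate has conditional bias at most $b$. Since $\sum_t\pi_t\le1$, the index $l$ of an agent's next report satisfies $\mathbb E4^l\le4\prod_t(1+3\pi_t)\le4e^3$. By (2) and (4), the expected conditional variance at step $t$ is at most $60e^3b^2/\pi_t$.

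An exact gradient step contracts distances by $1-1/\kappa$. Convexity of the square therefore gives
$$\mathbb E\|x_t-x^\star\|^2\le\Big(1-\frac1\kappa\Big)\mathbb E\|x_{t-1}-x^\star\|^2+\frac{b^2}{\kappa\mu^2}+\frac{60e^3b^2}{L^2\pi_t}.$$
Unroll this using $1-1/\kappa\le\varrho^2$, $\sum_t\varrho^{2(T-t)}/\pi_t\le4\kappa^2$ and $1+240e^3<5000$. ∎

## V. DIFFERENTIAL PRIVACY ANALYSIS

### A. Privacy Guarantee

**Theorem 3.** Algorithms 1 and 2 are private for arbitrary differentiable costs.

*Proof.* Condition on the coins and the Gaussian vectors, whose laws do not depend on the costs. The transcript is then a function of the signs produced by $\mathsf B$. Given the earlier signs, the law of each sign depends only on its sender's cost. Replacing $f_i$ therefore affects only agent $i$'s factors in the probability of a sign sequence.

In stage $s$ of Algorithm 1, at most two scale indicators and one anchor report are affected. At most $H$ tracking reports are affected in the whole run. The absolute log-likelihood ratio is thus at most
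$$3\epsilon_i\sum_s\omega_s+H\frac{\epsilon_i}{2H}\le\epsilon_i,$$
because $\sum_{l\ge1}l^{-3/2}<3$. In Algorithm 2 it is at most $\sum_{l\ge1}2^{-l}\epsilon_i=\epsilon_i$. ∎

### B. Limits on the Accuracy of Private Protocols

The following results allow any graph, any finite horizon and any message size. The first lemma shows that a small multiple of $k(d)$ agents can be altered at random with little effect on the transcript. It uses the standard factorization of transcript probabilities; see [24] for a related testing bound. Put $\gamma=2^{-7}$.

**Lemma 4.** For every $d\ge1$ there are probabilities $\alpha_i$ with $\sum_i\alpha_i=\gamma k(d)$ and the following property. Let $P_0$ be the transcript law of a private protocol on any instance. Let $P_1$ be its law when, independently, each agent $i$ replaces its cost with probability $\alpha_i$ by a random cost from a finite set. Then
$$\mathbb E_{P_0}(dP_1/dP_0)^2\le e^{d/512}.$$

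*Proof.* Write $k'=k(d)$ and $a_i=\min\{1,d/(k'\epsilon_i^2)\}$. If $a_{k'}=1$, then $\sum_ia_i\ge k'$. Otherwise $k'\ge2$, and minimality in (2) gives $\sum_{i\ge k'}a_i>(k'-1)^2/k'\ge k'/4$. Set $\alpha_i=\gamma k'a_i/\sum_la_l$. Then
$$\alpha_i\le4\gamma a_i\le\tfrac14,\qquad\sum_i\alpha_i^2\epsilon_i^2\le4\gamma^2d.$$

Only finitely many costs occur, so the message kernels have densities with respect to their averages over these costs. Grouping messages by sender writes the transcript density as $\prod_i\phi_i(f_i,\cdot)$. Privacy makes all these transcript laws equivalent. It also gives $\phi_i(f_i',\cdot)/\phi_i(f_i,\cdot)\in[e^{-\epsilon_i},e^{\epsilon_i}]$ almost surely.

Let $1+U_i$ be this ratio averaged over the replacement $f_i'$. Then $U_i\ge-1$, $|U_i|\le2\epsilon_i$, and
$$dP_1/dP_0=\prod_i(1+\alpha_iU_i).$$
Doubling every $\alpha_i$ gives another probability law, so $\mathbb E_{P_0}\prod_i(1+2\alpha_iU_i)=1$. Since $1+2\alpha_iU_i\ge1/2$,
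$$(1+\alpha_iU_i)^2\le(1+2\alpha_iU_i)(1+8\alpha_i^2\epsilon_i^2).$$
Multiplying over $i$ and taking expectations gives the bound $e^{32\gamma^2d}=e^{d/512}$. ∎

Let $h_1\ge\dots\ge h_n\ge0$. An *$(h,k')$-tilt* of an instance $f$ is an instance $f_i'(x)=f_i(x)-\langle z_i,x\rangle$ in which at most $k'$ of the $z_i$ are nonzero and the $j$-th largest $\|z_i\|$ is at most $h_j$. For a given protocol, let $\operatorname{res}(f)=\|\nabla F(\hat x)\|_{L^2}$ when it is run on $f$.

**Theorem 4.** Let $f$ be any instance, let $d\ge p$, and suppose that $\bar h=S_{k(d)}(h)/n>0$. If a private protocol has
$$\operatorname{res}(f)\le2^{-21}e^{p-d}\,\bar h,$$
then $\operatorname{res}(f')\ge2^{-15}\bar h$ for some $(h,k(d))$-tilt $f'$ of $f$.

*Proof.* Write $k'=k(d)$, and draw $\theta$ uniformly from $\{\pm p^{-1/2}\}^p$. Independently, agent $i$ becomes active with the probability $\alpha_i$ of Lemma 4. An active agent draws a uniform rank $j\in\{1,\dots,k'\}$ and takes $z_i=h_j\theta$. The others take $z_i=0$. Let $Z=\frac1n\sum_i\|z_i\|$.

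We have $\mathbb EZ=\gamma\bar h$ and $\mathbb EZ^2\le(\gamma^2+\gamma)\bar h^2$. The Paley–Zygmund inequality gives $P(Z\ge\gamma\bar h/2)\ge\gamma/8$.

The number of agents with rank at most $j$ is a sum of independent indicators with mean $\gamma j$. It exceeds $j$ with probability at most $(\gamma j)^{j+1}/(j+1)!\le(e\gamma)^{j+1}$. These bounds sum to at most $8\gamma^2$. If no such excess occurs, the instance is an $(h,k')$-tilt. Thus the event $\mathcal E$ that it is such a tilt and $Z\ge2^{-8}\bar h$ has probability at least $\gamma/8-8\gamma^2=2^{-11}$.

Let $\chi=\nabla F(\hat x)$, where $F$ belongs to the original instance. The tilted gradient at $\hat x$ is $\chi-Z\theta$. On $\mathcal E$, the inequality $\|\chi-Z\theta\|\le Z/2$ implies the event
$$\mathcal A=\Big\{\|\chi\|\ge2^{-9}\bar h,\ \ \langle\chi,\theta\rangle\ge\tfrac{\sqrt3}2\|\chi\|\Big\}.$$
When the protocol runs on $f$, the vector $\theta$ is independent of $\chi$. The inequalities of Markov and Hoeffding then give
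$$P_0(\mathcal A)\le2^{-24}e^{2(p-d)}e^{-3p/8}\le2^{-24}e^{-3d/8}.$$
We change measure, in the manner of the constrained risk inequality of [25]. Lemma 4, applied for each $\theta$, and the Cauchy–Schwarz inequality yield
$$P_1(\mathcal A)\le\big(P_0(\mathcal A)e^{d/512}\big)^{1/2}\le2^{-12}.$$
Hence $\mathcal E\setminus\mathcal A$ has probability at least $2^{-12}$. For some fixed tilt, the gradient norm at $\hat x$ therefore exceeds $2^{-9}\bar h$ with probability at least $2^{-12}$. ∎

**Corollary 1.** Assume (6) in parts (a) and (b).

(a) *Every instance.* Let $f$ satisfy Assumption 2, and let $h$ list the norms $\|g_i\|$ in decreasing order. Suppose that $\delta\le S_k(g)/n\le\mu(R-\|x^\star-x_0\|)$. Every private protocol has $\operatorname{res}\ge2^{-21}S_k(g)/n$ on some $(h,k)$-tilt of $f$, possibly $f$ itself. On all these tilts, Algorithm 1 has
$$\operatorname{res}\le c\sqrt{1+\ell(g)/p}\;S_k(g)/n.$$

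(b) *Sharpness of (11), including the logarithm.* Let $h$ satisfy $2\delta\le\Gamma(h)\le\min\{h_n,\mu R\}$. Consider the instances satisfying Assumption 2 whose $j$-th largest optimal gradient norm is at most $h_j$ for every $j$. On all of them, Algorithm 1 has $\|\hat x-x^\star\|_{L^2}\le(c_1+1)\Gamma(h)/\mu$.

Conversely, suppose that a private protocol has $\operatorname{res}(f^0)\le M\delta$ on the identical costs $f_i^0=\frac\mu2\|x-x_0\|^2$, as Algorithm 1 does with $M=c_1+1$. Then on one of these instances
$$\|\hat x-x^\star\|_{L^2}\ge c_M\Gamma(h)/\mu,$$
where $c_M>0$ depends only on $M$.

(c) *Bounded gradients.* Let $R=C/(2\mu)$. Every private protocol has $\|\hat x-x^\star\|_{L^2}\ge2^{-22}Ck/(n\mu)$ on some instance covered by Theorem 2.

The hard instances in (b) and (c) consist of $\mu$-strongly convex quadratics, so they also satisfy the convexity assumption of [1].

*Proof.* (a) The lower bound is Theorem 4 with $d=p$. A tilt moves the minimizer by at most $S_k(g)/(n\mu)$, so the minimizer stays in $\mathcal X$. The new optimal gradients satisfy
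$$S_k(g')\le(2+\kappa k/n)S_k(g)\le3S_k(g).$$
Thus $\ell(g')\le\ell(g)+2$, and (7) and (11) give the upper bound.

(b) The upper bound holds because $\Gamma$ is monotone in the sorted norms. For the lower bound, write $\ell=\ell(h)$. We apply Theorem 4 to $f^0$ with the sequence $h/2$ and some $d\in[p,p+\ell]$.

Each tilt has mean $\bar z$ with $\|\bar z\|\le\Gamma(h)/2$. Its minimizer is $x_0+\bar z/\mu$ and its optimal gradients are $\bar z-z_i$, so it belongs to the stated class. On these instances, $\operatorname{res}=\mu\|\hat x-x^\star\|_{L^2}$.

If $\ell\ge1$, then $\bar h\ge2^{\ell-2}\delta$. Since $2>\sqrt e$, the hypothesis of Theorem 4 holds with $d=p+\ell/2$ once $\ell$ exceeds a constant depending on $M$. For smaller $\ell$, take $d=p$; then $f^0$ or a tilt has $\operatorname{res}\ge2^{-21}\bar h$. In both cases, (7) and $\Gamma(h)\ge2\delta$ bound $\bar h/\Gamma(h)$ below by a positive constant depending only on $M$.

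(c) Apply Theorem 4 to $f^0$ with $d=p$ and $h_j=C/2$ for all $j$. Every tilt has its minimizer in $\mathcal X$ and gradients bounded by $C$ there. ∎

Under Assumption 2, condition (6) cannot be weakened by more than its logarithmic factor and a constant.

**Proposition 1.** Suppose that $\kappa\le n$ and $\kappa k\ge2^{14}n$. Every private protocol has $\|\hat x-x^\star\|_{L^2}\ge R/6$ on some instance with convex costs that satisfies Assumption 2 and has $g=0$.

*Proof.* Start from zero costs. Draw $\theta$ and the active agents as above with $d=p$, and give each active agent the cost $\frac L2\|x-x_0-R\theta\|^2$. The expected number of active agents is $\gamma k\ge128n/\kappa\ge128$. By Chebyshev's inequality, at least $n/\kappa$ are active with probability at least $31/32$. In that case Assumption 2 holds, $x^\star=x_0+R\theta$ and $g=0$.

The event $\|\hat x-x_0-R\theta\|\le R/2$ has $P_0$-probability at most $e^{-3p/8}$. By Lemma 4, its $P_1$-probability is at most $e^{-3p/16+p/1024}<0.83$. Some admissible instance therefore has error above $R/2$ with probability at least $31/32-0.83>1/9$. ∎

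## VI. EXAMPLES

We illustrate the bounds with three analytic examples.

*One very private agent.* If $\epsilon_2=\dots=\epsilon_n=\epsilon$, then $k\le\lceil\sqrt{np}/\epsilon\rceil$ for every $\epsilon_1$. Our radii stay bounded as $\epsilon_1\to0$, whereas (1) diverges.

*Evenly spread budgets.* If $\epsilon_i=i/n$ and $p\le n$, then $k=\Theta((pn^2)^{1/3})$. By Theorem 2 and Corollary 1(c), the optimal worst-case radius is $\Theta((C/\mu)(p/n)^{1/3})$. In (1), the factor $1/\min_i\epsilon_i$ equals $n$.

*Least squares.* Let $f_i(x)=(\langle a_i,x\rangle-y_i)^2$, with features $a_i$ that span $\mathbb R^p$. For $p\ge2$, no individual cost is strongly convex. Here $\|g_i\|=2\|a_i\|\,|\langle a_i,x^\star\rangle-y_i|$, so under (6) the error is governed by the largest residuals. It is $O(\delta/\mu)$ when the data fit exactly. If the $j$-th largest $\|g_i\|$ is $j^{-1/2}$, then $S_k(g)=\Theta(\sqrt k)$, while any uniform bound $C$ has $Ck\ge k$.

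## VII. CONCLUSION AND FUTURE WORK

We determined the accuracy of private distributed optimization in terms of the individual budgets and the local gradient norms at the optimum. The budgets enter through the integers $k(d)$, and the costs through a sum of largest gradient norms. The resulting accuracy is attained at an accelerated linear rate on directed networks.

Our constants are not optimized, and the lower bounds are proved for budgets at most $1$. Sharp bounds for large budgets remain to be found. We also do not know whether (6) can be relaxed, without a known gradient bound, when every individual cost is strongly convex.

## APPENDIX

### A. Proof of Lemma 3

We have $\lambda_1=\mu/2$, $\lambda_{j+1}=2\lambda_j$ and $L\le\lambda_J<2L$. Hence $\Phi_j$ is $\lambda_j$-strongly convex and has smoothness constant at most $L+\lambda_j\le3L$. Let $b_j^\star$ be its minimizer, and put $e_j=\|b_j-b_j^\star\|_{L^2}$ for $j\ge1$.

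For $j\ge2$, we have $\Phi_j(b_j^\star)\le\Phi_j(b_{j-1}^\star)$ and $\Phi_{j-1}(b_j^\star)\ge\Phi_{j-1}(b_{j-1}^\star)$. Subtracting gives $\|b_{j-1}-b_j^\star\|\le\|b_{j-1}-b_{j-1}^\star\|$. Together with the definition of $e_0$, this shows that for all $j\ge1$,
$$\|b_{j-1}-b_j^\star\|_{L^2}\le e_{j-1},\qquad\|b_j-b_{j-1}\|_{L^2}\le e_j+e_{j-1}. \tag{12}$$

Let $Y$ be the maximum of $\|y-a\|_{L^2}$ over the queries of the stage. It is finite, because each of the finitely many steps preserves finite second moments. The gradient estimates are conditionally unbiased. By (2) and (4), their mean squared error at level $j$ is at most
$$\sigma_j^2=60H^2(kL/n)^2Y^2\,mJT_j.$$
We have $T_j^2\le cL/\lambda_j$ and $m\le H$. Also $J\le m+1\le H$, since $\delta\le\mu R/2$. It follows that
$$\frac{T_j^{3/2}\sigma_j}{3L}\le\frac\nu{\lambda_j},\qquad\text{where }\nu=\frac{cH^2kLY}n.$$
Condition (6) ensures that $J\nu\le\mu Y/10$.

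Lemma 2 and (12) give $e_j\le(e_{j-1}+\nu/\lambda_j)/200$. Put $W=\sum_{j=1}^J\lambda_je_j$. Multiplying by $\lambda_j$ and summing yields $200W\le\mu e_0/2+2W+\mu Y/10$, that is,
$$W\le\mu(5e_0+Y)/1980. \tag{13}$$

Let $y$ be a query point of level $j$. Apply the triangle inequality along $y,b_j^\star,b_{j-1},\dots,b_0$. Lemma 2 and (12) give
$$\|y-a\|_{L^2}\le3\sum_{l=0}^{j-1}e_l+\frac\nu{\lambda_j}\le3e_0+\frac{6W}\mu+\frac Y5.$$
Taking the maximum and using (13), we obtain $Y\le4e_0$, and then $W\le\mu e_0/200$. By (12),
$$\|b_J-a\|_{L^2}\le e_0+4W/\mu\le2e_0.$$

Finally, $\nabla\Phi_1(b_J)=\nabla\Phi_J(b_J)-\sum_{j<J}\lambda_j(b_J-b_j)$. Expand each difference into consecutive increments, and use $\sum_{j<l}\lambda_j\le\lambda_l$ and $L+\lambda_J\le2\lambda_J$. This gives
$$\|\nabla\Phi_1(b_J)\|_{L^2}\le2\lambda_Je_J+\sum_{l=2}^J\lambda_l(e_l+e_{l-1})\le5W\le\mu e_0/20.\qquad∎$$

## REFERENCES

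[1] X. Chen, L. Huang, L. He, S. Dey, L. Shi, "A differential private method for distributed optimization in directed networks via state decomposition," arXiv:2107.04370, 2021.

[2] S. Pu, W. Shi, J. Xu, A. Nedić, "Push–pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, 2021.

[3] R. Xin, U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Syst. Lett.*, 2018.

[4] Y. Wang, A. Nedić, "Tailoring gradient methods for differentially private distributed optimization," *IEEE Trans. Autom. Control*, 2024.

[5] Z. Chen, Y. Wang, "Locally differentially private gradient tracking for distributed online learning over directed graphs," arXiv:2310.16105, 2023.

[6] M. Maithripala, C. Qiu, Z. Lin, "Communication-efficient differentially private gradient tracking for distributed optimization via local updates," arXiv:2610.04854, 2026.

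[7] L. Huang, J. Wu, D. Shi, S. Dey, L. Shi, "Differential privacy in distributed optimization with gradient tracking," *IEEE Trans. Autom. Control*, 2024.

[8] J. Duchi, M. Jordan, M. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, 2018.

[9] J. Duchi, R. Rogers, "Lower bounds for locally private estimation via communication complexity," *COLT*, 2019.

[10] J. Duchi, F. Ruan, "The right complexity measure in locally private estimation: It is not the Fisher information," *Ann. Statist.*, 2024.

[11] K. Amin, A. Kulesza, A. Muñoz Medina, S. Vassilvitskii, "Bounding user contributions: A bias-variance trade-off in differential privacy," *ICML*, 2019.

[12] Z. Huang, Y. Liang, K. Yi, "Instance-optimal mean estimation under differential privacy," *NeurIPS*, 2021.

[13] W. Dong, Q. Luo, G. Fanti, E. Shi, K. Yi, "Almost instance-optimal clipping for summation problems in the shuffle model of differential privacy," *ACM CCS*, 2024.

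[14] A. Fallah, A. Makhdoumi, A. Malekian, A. Ozdaglar, "Optimal and differentially private data acquisition: Central and local mechanisms," *Oper. Res.*, 2024.

[15] S. Chaudhuri, T. Courtade, "Empirical mean and frequency estimation under heterogeneous privacy: A worst-case analysis," preprint, 2024.

[16] G. Andrew, O. Thakkar, H. B. McMahan, S. Ramaswamy, "Differentially private learning with adaptive clipping," *NeurIPS*, 2021.

[17] H. Asi, K. Chadha, G. Cheng, J. Duchi, "Private optimization in the interpolation regime: Faster rates and hardness results," *ICML*, 2022.

[18] R. You, S. Pu, "B-ary tree push-pull method is provably efficient for distributed learning on heterogeneous data," *NeurIPS*, 2024.

[19] R. Johnson, T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NeurIPS*, 2013.

[20] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," *ICML*, 2023.

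[21] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, 2012.

[22] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," *NeurIPS*, 2018.

[23] G. Lan, Y. Ouyang, Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," preprint, 2023.

[24] M. Joseph, J. Mao, S. Neel, A. Roth, "The role of interactivity in local differential privacy," *FOCS*, 2019.

[25] L. Brown, M. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Ann. Statist.*, 1996.
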